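\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Exact Sampling Thresholds for Compressive Multichannel Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array that receives an unknown pulse through $N$ sparse channels must solve a multichannel blind deconvolution (MBD) problem, preferably from few samples. Mulleti, Lee, and Eldar proved that coprime $L$-sparse filters are determined by $2L^2$ Fourier samples per channel on any universal set, and that $2L$ samples are necessary. We show that $2L$ samples on any universal set already suffice, for every choice of supports and almost all amplitudes. They also suffice for each individual tuple of coprime filters after any common frequency offset, with finitely many exceptions. Some exception is unavoidable, since there are standard DFT grids on which every set of fewer than $2L^2$ samples confuses two filter pairs. We then determine the exact threshold for every number of channels. From consecutive bins of a prime-length DFT, almost all filters on all supports are identifiable if and only if the number of samples per channel is at least $L+\max\{2,\lceil L/(N-1)\rceil\}$. Thus three channels need $\lceil 3L/2\rceil$ samples each when $L\geq3$, and $N\geq L/2+1$ channels need only $L+2$, one more than with a known pulse.
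\end{abstract}

\section{Introduction}
In radar, sonar, and ultrasound, several receivers record echoes of a single pulse. Each recording is the convolution of the pulse with a filter whose few nonzero taps encode the reflectors. If the pulse is not known, finding the filters is a sparse multichannel blind deconvolution (MBD) problem. The rate at which a receiver operates is set by the number of samples it must deliver. We therefore ask how many Fourier samples per channel determine the filters, and how this number depends on the number of channels.

The classical deterministic theory rests on the cross-relation of Xu et al.~\cite{xu}, which identifies coprime filters from a number of samples proportional to their length. Later work exploited sparsity, for random filters with fully observed outputs \cite{wangchi}, or for generic dictionaries \cite{llb,kk}. The compressive problem with Fourier samples was formulated by Mulleti, Lee, and Eldar \cite{mle}. Their main theorem concerns two coprime $L$-sparse filters sampled on a universal set. It states that $2L^2$ samples per channel identify all such filters and that fewer than $2L$ do not. The same two numbers govern the later extensions to continuous time \cite{mle2} and to general compression filters \cite{unrolled}.

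These results leave three questions open.
\begin{enumerate}
\item Is the quadratic count needed, or is it a product of the proof?
\item An exhaustive search reported in \cite{mle} succeeds on random filters with $2L$ samples. Does this hold for all $L$, all supports, and all universal sets?
\item The multichannel scheme of \cite{mle} takes $2L^2$ samples from two channels and $2L$ from each of the others. How far can the count be reduced when all channels are used jointly?
\end{enumerate}

We show that the quadratic count is needed in the worst case (Theorem~\ref{thm:worst}), but only because of filters that form a set of measure zero. Apart from those, the two-channel threshold is exactly $2L$ on every universal set (Theorem~\ref{thm:two}). The assumption of generic amplitudes can be traded for a single random parameter in the receiver: every fixed tuple of coprime filters is identified with probability one from $2L$ samples with a random frequency offset.

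Our main result (Theorem~\ref{thm:main}) answers the third question. For generic amplitudes on arbitrary supports, the exact number of samples per channel is
\begin{equation}
K_N=L+\max\left\{2,\left\lceil\frac{L}{N-1}\right\rceil\right\}.
\label{eq:KN}
\end{equation}
This holds for consecutive bins of a prime-length discrete Fourier transform (DFT), and for any index set with all but finitely many frequency spacings. For $L=12$, the count of $288$ in \cite{mle} becomes $24$ with two channels, $18$ with three, and $14$ with seven. Below $2L$ samples, no pair of the generic channels is identifiable on its own, so the result cannot be obtained pair by pair. The proof bounds the dimension of the set of diagonal matrices that move one Fourier subspace into a special position relative to another.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:results} states the results and derives them from lemmas. Section~\ref{sec:prior} compares them with earlier work, and Section~\ref{sec:proofs} proves the deferred lemmas.

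We write $[M]=\{0,\dots,M-1\}$ and $\C^*=\C\setminus\{0\}$. A finitely supported sequence $x$ has the transform $X(z)=\sum_m x[m]z^m$, so its Fourier transform at $\omega$ is $X(e^{-\jj\omega})$. Products and quotients of vectors are entrywise, and $hU=\{hu:u\in U\}$. The annihilator $U^\perp$ refers to the bilinear form $\sum_k u_kv_k$. All dimensions are over $\C$.

\section{The Fourier Measurement Model}
\label{sec:model}

\subsection{Problem Statement}
A finitely supported source $s$ and filters $x=(x_1,\dots,x_N)$, $N\geq2$, produce the outputs $y_n=s*x_n$. Fix a spacing $\omega_0$ and a set $\cK$ of $K\geq1$ integers. Put $\zeta=e^{-\jj\omega_0}$, and call $z_k=\zeta^k$, $k\in\cK$, the \emph{nodes}. The data are
\begin{equation}
Y_n(z_k)=S(z_k)X_n(z_k),\quad k\in\cK,\ 1\leq n\leq N.
\label{eq:data}
\end{equation}
We use the assumptions of \cite{mle}.
\begin{description}
\item[(A1)] Each $x_n$ has at most $L$ nonzero taps, all in $[M_x]$.
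\item[(A2)] The support of $s$ lies in $[M_s]$.
\item[(A3)] $X_1,\dots,X_N$ have no common zero in $\C^*$.
\item[(A4)] $S$ is nonzero at every node.
\item[(A5)] $\cK$ is universal, as defined in Section~\ref{sec:univ}.
\end{description}
As in \cite{mle}, (A2) is imposed only when the source is to be recovered. Throughout, $2\leq L<M_x$; for $L=1$ the two bounds of \cite{mle} coincide. We do not need the restriction $L<\sqrt{M_x}$ made there.

A tuple $x$ is \emph{admissible} if it satisfies (A1) and (A3). Two tuples are \emph{equivalent} if $\hat X_n=\alpha z^mX_n$ for all $n$, with a common $\alpha\in\C^*$ and $m\in\mathbb Z$.

\begin{defn}[Identifiability]
An admissible $x$ is identifiable if every admissible $\hat x$ that reproduces \eqref{eq:data}, with some source $\hat s$ satisfying (A4), is equivalent to $x$.
\end{defn}

Partial identifiability in the sense of \cite{mle} means that all admissible tuples are identifiable.

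\subsection{Universal Sets}
\label{sec:univ}
Fix an integer $\bar M\geq\max\{2M_x-1,K\}$ and let $\bz^m=(z_k^m)_{k\in\cK}\in\C^K$. The set $\cK$ is \emph{universal} if the nodes are distinct and any $K$ of the vectors $\bz^m$, $m\in[\bar M]$, are linearly independent. Consecutive bins of a DFT of length at least $\bar M$ are an example. If $\cK$ is universal and $K\geq2$, then
\begin{equation}
\bz^m\text{ is not constant for }0<|m|\leq2M_x-2.
\label{eq:nonconst}
\end{equation}
For $\cA\subseteq[\bar M]$, let $U(\cA)=\operatorname{span}\{\bz^m:m\in\cA\}$. We denote the sample vector of $x_n$ by $u_n=(X_n(z_k))_{k\in\cK}$, and that of $\hat x_n$ by $\hat u_n$.

\subsection{Eliminating the Source}
The following lemma is the cross-relation argument of \cite{xu,mle}. It holds for any distinct nonzero nodes, and it shows that identifiability does not depend on $s$.

\begin{lemma}
\label{lem:cross}
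Let $x,\hat x$ be admissible, let $s$ satisfy (A4), and put $Q_{nn'}=X_n\hat X_{n'}-X_{n'}\hat X_n$. The following are equivalent:
\begin{enumerate}
\item $\hat x$ reproduces \eqref{eq:data} with a source satisfying (A4);
\item there is $h\in(\C^*)^K$ with $\hat u_n=hu_n$ for all $n$;
\item every $Q_{nn'}$ vanishes at all nodes.
\end{enumerate}
Moreover, $\hat x$ is equivalent to $x$ if and only if every $Q_{nn'}$ is the zero polynomial.
\end{lemma}

\begin{proof}
Given 1), take $h_k=S(z_k)/\hat S(z_k)$. Given 2), interpolate the values $S(z_k)/h_k$ by a polynomial $\hat S$ of degree less than $K$. By (A3), the vectors $(X_n(z_k))_n$ and $(\hat X_n(z_k))_n$ are nonzero. They are proportional exactly when their $2\times2$ minors vanish, so 2) and 3) are equivalent.

If all $Q_{nn'}$ are zero, then $\hat X_n=RX_n$ for all $n$ and one nonzero rational function $R$. A zero of $R$ in $\C^*$ would violate (A3) for $\hat x$, and a pole would violate it for $x$. Hence $R=\alpha z^m$. The converse is immediate.
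\end{proof}

\subsection{Generic Filters}
A \emph{support pattern} is a tuple $\cS=(\cS_1,\dots,\cS_N)$ of $L$-element subsets of $[M_x]$. The filters supported within $\cS$ form a space $\C^{\cS}\cong\C^{NL}$.

\begin{defn}[Generic Filters]
A property holds for generic filters on $\cS$ if it holds outside the zero set of a nonzero polynomial on $\C^{\cS}$.
\end{defn}

Such a property holds with probability one whenever the amplitudes have a joint density, real or complex. Only the true amplitudes are generic. The true supports are arbitrary and unknown to the receiver, and the competitor $\hat x$ ranges over all admissible complex tuples.

We use three standard facts about varieties \cite{harris}.
\begin{description}
\item[(G1)] Polynomial images of constructible sets are constructible. A constructible subset of $\C^D$ either lies in a proper algebraic subset or contains a nonempty Zariski-open set.
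\item[(G2)] If all fibers of a morphism $I\to Z$ have dimension at most $f$, then $\dim I\leq\dim Z+f$. The generic fiber of a morphism $I\to\C^D$ is empty or has dimension at most $\dim I-D$.
\item[(G3)] A polynomial map between affine spaces whose differential is onto at some point has a Zariski-dense image.
\end{description}
Generic filters on $\cS$ have supports exactly $\cS$ and are admissible. Indeed, the tuples violating (A3) form a constructible set by (G1). This set has measure zero, because for fixed $x_1\neq0$ it confines $x_2$ to finitely many hyperplanes.

\section{Identifiability Thresholds for Compressive MBD}
\label{sec:results}

\subsection{Identifying Sparse Filters on Any Universal Set}
Our first theorem keeps the sampling hypothesis of \cite[Theorem~1]{mle}.

\begin{theorem}[Identifiability from $2L$ Samples]
\label{thm:two}
Let $\cK$ be any universal set.
\begin{enumerate}
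\item If $K\geq2L$, then every admissible $x$ is identifiable from the frequencies $\{k\omega_0+\theta\}_{k\in\cK}$ for all but finitely many $\theta\in[0,2\pi)$. The exceptions may depend on $x$.
\item If $K\geq2L$, then generic filters on every support pattern are identifiable from \eqref{eq:data}, with no offset.
\item If $N=2$ and $K<2L$, then generic filters on every support pattern are not identifiable.
\end{enumerate}
\end{theorem}

The count $2L^2$ in \cite{mle} is the number of terms that $Q_{12}$ can have. However, once $x$ and the supports of $\hat x$ are fixed, $Q_{12}$ lies in a linear space of dimension at most $2L$. The first lemma below turns this dimension into a sample count. The second is our tool for proving non-identifiability. Both are proved in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:dilate}
Let $\cK$ be universal, and let $\mathcal E$ be a linear space of polynomials of degree less than $\bar M$ with $\dim\mathcal E\leq K$. For all but finitely many $t\in\C^*$, no nonzero $Q\in\mathcal E$ vanishes at all the points $tz_k$, $k\in\cK$.
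\end{lemma}

\begin{lemma}
\label{lem:dominant}
Define $\psi_{\cS}:\C^K\times\C^{\cS}\to(\C^K)^N$ by $\psi_{\cS}(g,x)=(gu_1,\dots,gu_N)$. Suppose that, for every pattern $\cS$, the differential of $\psi_{\cS}$ is onto at some point. Then generic filters on every pattern are not identifiable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
1) Fix an admissible $x$. For each pattern $\cT$ and each $n<n'$, consider the space
\[
\mathcal E=\{X_n\hat X_{n'}-X_{n'}\hat X_n:\hat x\in\C^{\cT}\}.
\]
Its dimension is at most $2L$, and its elements have degree at most $2M_x-2$. Apply Lemma~\ref{lem:dilate} to these finitely many spaces. By Lemma~\ref{lem:cross}, $x$ is identifiable from the nodes $\{tz_k\}$ for all but finitely many $t\in\C^*$. Now take $t=e^{-\jj\theta}$.

2) The admissible tuples in $\C^{\cS}$ that are not identifiable form a constructible set, by Lemma~\ref{lem:cross} and (G1). Suppose that this set contains a nonempty Zariski-open set $\mathcal O$, and take $x\in\mathcal O$. Let $x^{(t)}$ have the transforms $X_n(tz)$. The set of $t$ with $x^{(t)}\in\mathcal O$ is Zariski-open and contains $1$, so its complement is finite.

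On the other hand, the substitution $z\mapsto tz$, $t\neq0$, preserves supports, coprimeness, and equivalence. Thus $x^{(t)}$ is identifiable from $\{z_k\}$ exactly when $x$ is identifiable from $\{tz_k\}$. By the proof of 1), this happens for all but finitely many $t$, a contradiction. The claim follows from (G1).

3) Let $a=\max\cS_1$ and $b=\min\cS_2$. At $g=\mathbf 1$ and $(X_1,X_2)=(z^a,z^b)$, the image of the differential of $\psi_{\cS}$ consists of the vectors
\[
(\dot g\bz^a+\dot u_1,\ \dot g\bz^b+\dot u_2),\quad \dot g\in\C^K,\ \dot u_n\in U(\cS_n).
\]
It contains the kernel of the map $(v_1,v_2)\mapsto\bz^bv_1-\bz^av_2$, and this map sends it onto $U((b+\cS_1)\cup(a+\cS_2))$. The number $a+b$ is the largest element of $b+\cS_1$ and the smallest of $a+\cS_2$. The union therefore has $2L-1\geq K$ elements, and the last space is $\C^K$ by universality. Hence the differential is onto, and Lemma~\ref{lem:dominant} applies.
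\end{proof}

In part 1), any nonzero source satisfies (A4) for all but finitely many offsets. With a random offset, that assumption on the true source is therefore automatic.

The exceptions in Theorem~\ref{thm:two} cannot be removed by taking any number of samples below $2L^2$.

\begin{theorem}[The Worst Case Is Quadratic]
\label{thm:worst}
Let $M_x=dL^2$ with an integer $d\geq2$, and let $\omega_0=2\pi/(2M_x)$. If $K<2L^2$, then for every choice of $\cK$ and every $N\geq2$, some admissible tuple is not identifiable.
\end{theorem}

\begin{proof}
Every $z_k^d$ is a $(2L^2)$th root of unity. Since $K<2L^2$, some such root $\lambda$ differs from all the $z_k^d$. Put $w=z^d/\lambda$ and $F(w)=1+w+\dots+w^{L-1}$. With $a=dL-1$ and $b=dL^2-a$, define
\begin{align*}
X_1&=F(w), & X_2&=z^aF(w^L),\\
\hat X_1&=-\lambda^{-L^2}z^bF(w), & \hat X_2&=F(w^L).
\end{align*}
Each has $L$ terms. We have $\deg X_2=M_x-1$ and $\deg\hat X_1=M_x-d+1\leq M_x-1$, and the other two degrees are smaller. If $F(w)=0$, then $w^L=1$ and $F(w^L)=L\neq0$. So both pairs are admissible. Finally,
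\[
Q_{12}=F(w)F(w^L)(1+w^{L^2})=\sum_{i=0}^{2L^2-1}w^i.
\]
This polynomial is nonzero. It vanishes at each node, because there $w^{2L^2}=1$ and $w\neq1$. For $n>2$, put $x_n=x_2$ and $\hat x_n=\hat x_2$. Lemma~\ref{lem:cross} completes the proof.
\end{proof}

Consecutive bins of this grid are universal with $\bar M=2M_x$, and $L<\sqrt{M_x}$. Hence the number $2L^2$ in \cite[Theorem~1]{mle} cannot be lowered even by one.

\subsection{Identifying Sparse Filters from Fewer Than $2L$ Samples}
To go below $2L$, we assume one of two conditions. Each of them implies (A5).
\begin{description}
\item[(B1)] $\cK$ consists of consecutive integers, and $\omega_0=2\pi/P$ for a prime $P\geq\bar M$.
\item[(B2)] $\cK$ is arbitrary, and $\omega_0\in[0,2\pi)$ avoids a finite set. This set depends only on $\cK$, $L$, $M_x$, and $\bar M$, and is specified in Section~\ref{sec:rigid}.
\end{description}

\begin{theorem}[Exact Threshold for $N$ Channels]
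\label{thm:main}
Let $N\geq2$ and assume (B1) or (B2). Generic filters on every support pattern are identifiable if and only if $K\geq K_N$, where $K_N$ is given by \eqref{eq:KN}. More precisely:
\begin{enumerate}
\item If $K\geq L+2$ and $N(K-L)\geq K$, then generic filters on every pattern are identifiable.
\item If $N(K-L)<K$, then generic filters on every pattern are not identifiable.
\item If $K=L+1$ and $\cS_1=\dots=\cS_N$, then generic filters on $\cS$ are not identifiable.
\end{enumerate}
\end{theorem}

The proof has two ingredients. An $L$-dimensional subspace of $\C^K$ is \emph{maximum distance separable} (MDS) if its projection onto any $L$ coordinates is bijective. The first ingredient concerns arbitrary MDS subspaces and uses no Fourier structure. Its second part says that an ambiguity for generic vectors must come from an ambiguity between whole subspaces.

\begin{lemma}
\label{lem:incidence}
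Let $K>L$ and $N\geq2$, and let $U_n,V_n\subset\C^K$, $1\leq n\leq N$, be MDS subspaces of dimension $L$. For $u\in U_1\times\dots\times U_N$, put
\[
H(u)=\{h\in(\C^*)^K:hu_n\in V_n\text{ for all }n\}.
\]
For generic $u$, the following hold.
\begin{enumerate}
\item $\dim H(u)\leq\max\{1,K-N(K-L)\}$.
\item If $N\geq3$ and $N(K-L)\geq K$, then every $h\in H(u)$ satisfies $hU_n=V_n$ for all $n$.
\end{enumerate}
\end{lemma}

The second ingredient says that the only ambiguities between Fourier subspaces are shifts and scalings.

\begin{lemma}
\label{lem:rigid}
Assume (B1) or (B2). Then $\cK$ is universal. Let $\cA,\cA'\subset[M_x]$ have $L$ elements each.
\begin{enumerate}
\item If $K>L$, then $U(\cA)$ is MDS of dimension $L$.
\item If $K\geq L+2$ and $hU(\cA)=U(\cA')$ with $h\in(\C^*)^K$, then $\cA'=\cA+m$ and $h=\alpha\bz^m$ for some $m\in\mathbb Z$ and $\alpha\in\C^*$.
\end{enumerate}
\end{lemma}

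Both lemmas are proved in Section~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis of 1) is equivalent to $K\geq K_N$. If it fails, then $N(K-L)<K$ or $K=L+1$. It is therefore enough to prove the three parts.

1) For $N=2$ we have $K\geq2L$, and Theorem~\ref{thm:two} applies. Let $N\geq3$. The map $x\mapsto u$ is a linear isomorphism from $\C^{\cS}$ to $\prod_nU(\cS_n)$. There are finitely many patterns $\cT$. Hence, for generic $x$, part 2) of Lemma~\ref{lem:incidence} holds with $U_n=U(\cS_n)$ and $V_n=U(\cT_n)$ for all $\cT$ at once.

Let an admissible $\hat x$ reproduce the data of such an $x$, and choose $\cT$ with $\hat x\in\C^{\cT}$. Lemma~\ref{lem:cross} gives $h\in(\C^*)^K$ with $hu_n=\hat u_n\in U(\cT_n)$. Thus $hU(\cS_n)=U(\cT_n)$ for every $n$. By Lemma~\ref{lem:rigid}, $\cT_n=\cS_n+m_n$ and $h=\alpha_n\bz^{m_n}$, where $|m_n|\leq M_x-1$. By \eqref{eq:nonconst}, the $m_n$ have a common value $m$, and then the $\alpha_n$ have a common value $\alpha$. The polynomials $\hat X_n$ and $\alpha z^mX_n$ have their exponents in $\cT_n$ and agree at the nodes. They are equal by universality.

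2) We verify the hypothesis of Lemma~\ref{lem:dominant}. The differential of $\psi_{\cS}$ at $(\mathbf 1,x)$ is onto if and only if the linear map
\[
\Lambda_u:\C^K\to\bigoplus_{n=1}^N\C^K/U(\cS_n),\qquad h\mapsto(hu_n)_n,
\]
is onto. If $K\leq L$, the target is zero. If $K>L$, apply Lemma~\ref{lem:incidence} with $U_n=V_n=U(\cS_n)$. The set $H(u)$ is Zariski-open in $\ker\Lambda_u$ and contains $\mathbf 1$, so the two have the same dimension. Since $K-N(K-L)\geq1$, we obtain $\dim\ker\Lambda_u\leq K-N(K-L)$ for generic $u$. The rank of $\Lambda_u$ is then at least $N(K-L)$, which is the dimension of the target.

3) Let $\cA$ be the common support. The subsets $[L]$ and $[L-1]\cup\{L\}$ of $[M_x]$ are not translates of each other. So one of them, say $\cA'$, is not a translate of $\cA$. The spaces $U(\cA)$ and $U(\cA')$ are MDS hyperplanes, so their annihilators are spanned by vectors $\sigma$ and $\tau$ without zero entries. Then $h=\sigma/\tau$ satisfies $hU(\cA)=U(\cA')$. The rule $\hat u_n=hu_n$ defines a linear isomorphism $x\mapsto\hat x$ onto the filters with pattern $(\cA',\dots,\cA')$. For generic $x$, both $x$ and $\hat x$ are admissible and have full supports. They are not equivalent, yet they give the same data by Lemma~\ref{lem:cross}.
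\end{proof}

\subsection{Recovering the Source}
Once the filters are known, a further value of $S$ costs one sample in a single channel.

\begin{cor}[Source and Filters]
\label{cor:source}
Let $\cK$ satisfy the hypotheses of part 2) of Theorem~\ref{thm:two} or part 1) of Theorem~\ref{thm:main}, and let $M_s\geq K-1$. In addition to \eqref{eq:data}, sample $M_s+1-K$ new distinct frequencies, each in one arbitrarily chosen channel. Then, for generic filters on any pattern and generic $s\in\C^{M_s}$, every $(\hat s,\hat x)$ that satisfies (A1)--(A4) and gives the same samples is of the form $(s/\alpha,\alpha x)$.
\end{cor}

\begin{proof}
The samples on $\cK$ give $\hat X_n=\alpha z^mX_n$ with $|m|<M_x$. Generic filters do not vanish at any of the $M_s+1$ nodes, so $S=\alpha z^m\hat S$ at all of them. The sample vectors of polynomials of degree less than $M_s$ form an MDS hyperplane $W\subset\C^{M_s+1}$. The sample vector of $s$ lies in $W\cap\bz^mW$, where $\bz^m$ now runs over all nodes. For $0<|m|<M_x$, the vector $\bz^m$ is not constant by \eqref{eq:nonconst}. Since $W^\perp$ is spanned by a vector without zero entries, $\bz^mW\neq W$. A generic $s$ avoids these finitely many proper subspaces of $W$. Thus $m=0$, and $S=\alpha\hat S$ by the degree bound.
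\end{proof}

The total number of samples is $M_s+1+(N-1)K$. If $L/(N-1)$ is an integer greater than one, as it is for $N=2$, then $K=K_N$ gives a total of $M_s+NL+1$. This is two more than the number $M_s+NL-1$ of continuous unknowns.

\subsection{Time-Domain Measurements}
The samples can be acquired with the kernel of \cite{mle}. Let $y_n$ be supported in $[M]$, and put $f[m]=\sum_{k\in\cK}z_k^{-m}$ for $m\in[M+K-1]$. Then
\[
(y_n*f)[m]=\sum_{k\in\cK}z_k^{-m}Y_n(z_k)
\]
for $M-1\leq m\leq M+K-2$. This is an invertible Vandermonde system. All our counts therefore apply to consecutive time samples of $y_n*f$ as well.

\section{Comparison With Prior Art}
\label{sec:prior}

\subsection{Compressive MBD}
The closest work is \cite{mle}, whose model we have adopted. To our knowledge, its sufficient count $2L^2$ has not been reduced in the published literature on this model. The continuous-time result of \cite{mle2} also uses $2L^2$ Fourier samples, and the sufficient condition of \cite{unrolled} asks for a spark greater than $2L^2$.

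Theorem~\ref{thm:worst} shows that the uniform guarantee of \cite{mle} is optimal over the class of universal sets. Theorem~\ref{thm:two} replaces $2L^2$ by $2L$ on that same class, outside a set of measure zero. The exhaustive search in \cite{mle} uses $L=4$, $M_x=32$, and consecutive bins. On the DFT grid of length $64$, our results give a threshold of exactly $8$ for random amplitudes, as observed there, and of exactly $32$ in the worst case.

Theorem~\ref{thm:main} does not contradict the necessary count $2L$ of \cite{mle}, which concerns all filters at once. It lowers the total for $N$ channels from $4L^2+2L(N-2)$ to $NK_N$ for generic filters. The scheme for source recovery in \cite{mle} samples each of at least $M_s$ frequencies in two or more channels. For long generic sources, Corollary~\ref{cor:source} needs about half as many samples.

\subsection{Blind Gain and Phase Calibration}
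Equation \eqref{eq:data} is a calibration problem with $K$ unknown gains and $N$ snapshots. Li, Lee, and Bresler \cite[Theorem~2.2]{llb} proved identifiability of generic jointly $L$-sparse signals over a generic dictionary when $K>2L$ and $(K-1)/(K-2L)\leq N\leq L$. This requires $K\geq(2NL-1)/(N-1)$, which is about twice $K_N$. For a known generic subspace of dimension $L$, their optimal condition is $K\geq(NL-1)/(N-1)$ \cite[Theorem~2.1]{llb}. Our threshold exceeds that count by at most one sample, although the supports are unknown and may differ between channels.

Kech and Krahmer \cite{kk} found optimal counts for generic bilinear maps and for deconvolution over generic bases. Results for generic dictionaries do not cover partial Fourier matrices, which form a set of measure zero. Eldar, Liao, and Tang \cite{elt} make this point in their study of off-grid calibration, where uniqueness is proved from infinitely many snapshots.

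\subsection{Origin of the Techniques}
Lemma~\ref{lem:dilate} adapts to universal sets the extreme-degree argument behind the rank extractors of Gabizon and Raz \cite{gr}. For consecutive indices, it is the folded Wronskian criterion used by Guruswami and Kopparty \cite{gk}. The polynomial in Theorem~\ref{thm:worst} is a Dirac comb, the extremal signal of the uncertainty principle of Donoho and Stark \cite{ds}. The additional step is to write it as the cross-relation of two admissible pairs. The proof of Lemma~\ref{lem:rank} below combines a tangent space computation with Hopf's lemma on bilinear maps. It follows the pattern of the proof of Martens' theorem on special divisors \cite[Ch.~IV]{acgh}.

\section{Proofs of the Lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:dilate}}
Let $r=\dim\mathcal E$. We may assume $r\geq1$. Gaussian elimination gives a basis $Q_1,\dots,Q_r$ in which $Q_i$ is $z^{m_i}$ plus terms of higher degree, with distinct $m_i\in[\bar M]$. The entries of the $K\times r$ matrix
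\[
\mathbf B(t)=\big[t^{-m_i}Q_i(tz_k)\big]_{k,i}
\]
are polynomials in $t$. The columns of $\mathbf B(0)$ are $\bz^{m_1},\dots,\bz^{m_r}$, which are independent by universality. Hence some $r\times r$ minor of $\mathbf B(t)$ is a nonzero polynomial. For each $t\neq0$ that is not one of its roots, evaluation at the points $tz_k$ is injective on $\mathcal E$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:dominant}}
For each pattern $\cS$, choose a nonempty Zariski-open set $\mathcal G_{\cS}$ of pairs $(g,x)$ in which $g\in(\C^*)^K$ and $x$ is admissible with supports exactly $\cS$. Given $\cS$, choose a pattern $\cT$ with $\cT_1=\cS_1$ and $\cT_2\neq\cS_2$. This is possible because $L<M_x$.

By (G3) and (G1), $\psi_{\cT}(\mathcal G_{\cT})$ contains a nonempty Zariski-open set $\mathcal O$. Since $\psi_{\cS}$ also has a dense image, $\mathcal G_{\cS}\cap\psi_{\cS}^{-1}(\mathcal O)$ is nonempty and Zariski-open. Fix a vector $g$ that occurs in this set. Then $(g,x)$ belongs to it for generic $x$. For each such $x$, there is $(\hat g,\hat x)\in\mathcal G_{\cT}$ with $gu_n=\hat g\hat u_n$ for all $n$. By Lemma~\ref{lem:cross}, $\hat x$ reproduces the data of $x$. No common shift takes $\cS$ to $\cT$, so the two tuples are not equivalent. \hfill$\square$

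\subsection{Proof of Lemma~\ref{lem:incidence}}
We first bound the set of diagonal scalings for which two MDS subspaces have an unexpectedly large intersection.

\begin{lemma}
\label{lem:rank}
Let $U,V\subset\C^K$ be MDS of dimension $L$, and let $0\leq r<\min\{L,K-L\}$. Then
\[
Z_r=\{h\in(\C^*)^K:\dim(hU\cap V)=L-r\}
\]
is locally closed and has dimension at most $2r+1$.
\end{lemma}

\begin{proof}
Define $\phi_h:U\to\C^K/V$ by $\phi_h(u)=hu+V$. This map depends linearly on $h$. The set $Z_r$ consists of the $h\in(\C^*)^K$ for which $\phi_h$ has rank $r$, so it is locally closed. Fix $h\in Z_r$ and put
\[
A=\ker\phi_h\subseteq U,\qquad B=(hU+V)^\perp\subseteq V^\perp.
\]
Then $\dim A=L-r\geq1$ and $\dim B=K-L-r\geq1$.

At a linear map $\phi$ of rank $r$, the tangent space to the variety of rank-$r$ maps consists of the maps that send $\ker\phi$ into $\operatorname{im}\phi$ \cite[Lecture~14]{harris}. Every tangent vector $\dot h$ to $Z_r$ at $h$ therefore satisfies $\dot hA\subseteq hU+V$, that is,
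\begin{equation}
\sum_k\dot h_ka_kb_k=0\quad\text{for all }a\in A,\ b\in B.
\label{eq:tangent}
\end{equation}
The number of independent conditions in \eqref{eq:tangent} is the rank of the linear map $\mu:A\otimes B\to\C^K$ given by $\mu(a\otimes b)=ab$.

Since $U$ is MDS, a nonzero $a\in A$ has at most $L-1$ zero entries. Since $V$ is MDS, a nonzero $b\in B$ has at least $L+1$ nonzero entries. Hence $ab\neq0$, and $\ker\mu$ contains no tensor of rank one. The rank-one tensors form a closed subvariety of $\mathbb P(A\otimes B)$ of dimension $e=\dim A+\dim B-2$. Such a variety meets every linear subspace of codimension at most $e$. Consequently,
\[
\operatorname{rank}\mu\geq e+1=K-2r-1.
\]
Every tangent space of $Z_r$ thus has dimension at most $2r+1$, and so does $Z_r$.
\end{proof}

We now prove Lemma~\ref{lem:incidence}. For $\mathbf r=(r_1,\dots,r_N)$, let $I_{\mathbf r}$ be the locally closed set of pairs $(h,u)\in(\C^*)^K\times\prod_nU_n$ such that, for every $n$,
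\[
u_n\neq0,\quad hu_n\in V_n,\quad\dim(hU_n\cap V_n)=L-r_n.
\]
If $I_{\mathbf r}$ is nonempty, then $0\leq r_n<L$ because $u_n\neq0$. Also $r_n\leq K-L$, because $\dim(hU_n+V_n)=L+r_n$. In particular, only finitely many $\mathbf r$ occur.

Each nonempty fiber of $I_{\mathbf r}$ over a vector $h$ has dimension $NL-\sum_nr_n$. Put $r=\min_nr_n$. If $r=K-L$, then all $r_n$ equal $K-L$, and $h$ ranges over a set of dimension at most $K$. If $r<K-L$, apply Lemma~\ref{lem:rank} to a channel with $r_n=r$. It confines $h$ to a set of dimension at most $2r+1$. By (G2), $\dim I_{\mathbf r}\leq NL+\delta_{\mathbf r}$, where
\begin{equation}
\delta_{\mathbf r}=
\begin{cases}
K-N(K-L), & r=K-L,\\
2r+1-\sum_nr_n, & r<K-L.
\end{cases}
\label{eq:delta}
\end{equation}

Next project $I_{\mathbf r}$ to $\prod_nU_n\cong\C^{NL}$. For generic $u$, all $u_n$ are nonzero, and $H(u)$ is the union of the fibers of the sets $I_{\mathbf r}$ over $u$. By (G2), each of these fibers is empty or has dimension at most $\delta_{\mathbf r}$. In the second case of \eqref{eq:delta}, we have $\delta_{\mathbf r}\leq1$ because $\sum_nr_n\geq2r$. This proves 1).

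A nonempty fiber is invariant under multiplication of $h$ by nonzero scalars. It therefore has dimension at least one, which forces $\delta_{\mathbf r}\geq1$. Under the hypotheses of 2), this excludes the first case of \eqref{eq:delta}. In the second case it gives
\[
3r\leq\sum_{n=1}^Nr_n\leq2r.
\]
Hence $r=0$, and then all $r_n$ are zero. This means that $hU_n=V_n$ for all $n$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rigid}}
\label{sec:rigid}
\emph{Minors:} We show that all square minors of $[\zeta^{km}]_{k\in\cK,m\in[\bar M]}$ are nonzero. This gives universality and part 1). Under (B1), it follows from Chebotarev's theorem, which states that every square submatrix of a DFT matrix of prime order is invertible \cite{tao}.

For (B2), regard $\zeta$ as a variable. Consider the minor with rows $k_1<\dots<k_p$ and columns $m_1<\dots<m_p$. By the strict rearrangement inequality, its highest power of $\zeta$ has the exponent
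\begin{equation}
k_1m_1+\dots+k_pm_p,
\label{eq:top}
\end{equation}
and only the identity permutation contributes to that power. So the minor is a nonzero Laurent polynomial. We exclude the finitely many $\omega_0$ at which one of these minors vanishes.

\emph{Supports under (B1):} Suppose that $hU(\cA)=U(\cA')$ and $K\geq L+2$. Let $k_0=\min\cK$, and write
\begin{align*}
\chi_{\cA}(y)&=\prod_{m\in\cA}(y-\zeta^m)=\sum_{i=0}^L\sigma_iy^i,\\
\chi_{\cA'}(y)&=\prod_{m\in\cA'}(y-\zeta^m)=\sum_{i=0}^L\tau_iy^i.
\end{align*}
For $k\in\{k_0,k_0+1\}$, every $v\in U(\cA)$ satisfies $\sum_i\sigma_iv_{k+i}=0$. By the MDS property, this is the only linear relation among these $L+1$ coordinates up to scale, and no $\sigma_i$ is zero. The same holds for $\tau$ and $U(\cA')$. Hence there are nonzero constants $\lambda_k$ such that
\[
\tau_ih_{k+i}=\lambda_k\sigma_i,\quad0\leq i\leq L,\ k\in\{k_0,k_0+1\}.
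\]
Dividing the two relations gives $h_{k_0+i+1}=\gamma h_{k_0+i}$ with $\gamma=\lambda_{k_0+1}/\lambda_{k_0}$. It follows that $\chi_{\cA'}(\gamma y)$ is a constant multiple of $\chi_{\cA}(y)$. Thus each $a\in\cA$ has a partner $a'\in\cA'$ with $\gamma=\zeta^{a'-a}$. The differences $a'-a$ are congruent modulo $P$ and lie in an interval of $2M_x-1\leq P$ integers. They are therefore equal, and $\cA'$ is a translate of $\cA$.

\emph{Supports under (B2):} Let $K\geq L+2$, and let $k_1<\dots<k_{L+2}$ be the smallest elements of $\cK$. Write $\cA=\{a_1<\dots<a_L\}$. For $1\leq i\leq L-1$, let $J$ consist of the $L-2$ chosen indices other than $k_i,\dots,k_{i+3}$. For $0\leq p<q\leq3$, let $D_{pq}$ be the minor with rows $J\cup\{k_{i+p},k_{i+q}\}$ and columns $\cA$. Define
\[
\rho_i(\cA)=\frac{D_{02}D_{13}}{D_{01}D_{23}}.
\]
This ratio is unchanged by scaling the rows and by a change of basis of the column space. So $hU(\cA)=U(\cA')$ implies $\rho_i(\cA)=\rho_i(\cA')$ for all $i$.

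In each $D_{pq}$, the two rows outside $J$ occupy positions $i$ and $i+1$. By \eqref{eq:top}, the highest exponent of $\zeta$ in the numerator of $\rho_i(\cA)$ exceeds that in the denominator by
\[
(k_{i+2}-k_{i+1})(a_{i+1}-a_i).
\]
If $\cA'$ is not a translate of $\cA$, then their $i$th gaps differ for some $i$. In that case $\rho_i(\cA)-\rho_i(\cA')$ is a nonzero rational function of $\zeta$. We exclude its zeros, for all such $\cA$, $\cA'$, and $i$. This completes the definition of the finite set in (B2). Outside that set, $\cA'$ must be a translate of $\cA$.

\emph{The multiplier:} In both cases $\cA'=\cA+m$ for some $m$. Then $U(\cA')=\bz^mU(\cA)$, and $g=h\bz^{-m}$ satisfies $gU(\cA)=U(\cA)$. Choose any $L-1$ coordinates. By the MDS property, the vectors of $U(\cA)$ that vanish there form a line, spanned by a vector with no other zeros. Multiplication by $g$ preserves this line. So $g$ is constant on the other $K-L+1\geq3$ coordinates. Since the choice was arbitrary, $g$ is constant, and $h=\alpha\bz^m$. \hfill$\square$

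\section{Conclusions}
The bounds $2L^2$ and $2L$ for two-channel compressive MBD are both exact. The first is the worst case over all filters and universal sets. The second is the threshold for almost all filters on each universal set. With $N$ channels, the generic threshold drops to $L+\max\{2,\lceil L/(N-1)\rceil\}$ under (B1) or (B2), whatever the filter length. These results concern uniqueness from noiseless data, and they provide neither an efficient algorithm nor a noise bound. We also leave open whether the threshold for $N\geq3$ holds for consecutive bins of every DFT of composite length.

\end{document}
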